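# Exact Thresholds and Optimal Recovery for Many Communities in Power Law Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study planted partitions in preferential attachment graphs, which have constant average degree and a power law degree distribution of any exponent $\tau>2$. We show that two of the main obstacles known for graphs of uniform degree disappear in this setting.

First, for every number $q$ of communities and every $\tau\le 3+\log q/(400q)$, recovery is possible exactly above the spectral, or Kesten–Stigum, bound, which has a closed form. On regular trees this bound is never sharp once $q\ge5$. The order $\log q/q$ cannot be improved.

Second, for all parameters, an algorithm that sees only the anonymous undirected graph and uses $O(n\log^2 n)$ operations attains the best accuracy of any estimator, even one that is told the order in which the nodes arrived. This includes parameters far below the Kesten–Stigum bound.

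## 1. Introduction

Heavy tailed degrees have mostly been treated as a hazard for clustering. Mihail and Papadimitriou [18] showed that the largest nodes of a power law graph capture its leading eigenvectors. Dasgupta, Hopcroft and McSherry [7] repaired this with a degree normalization, and noticed that large degrees improved their bounds. Their analysis needs polylogarithmic minimum degree and known degree parameters, and it sets aside the models that explain where power laws come from.

This leaves a basic question. In a sparse power law graph, when can the latent partition be found, how accurately, and at what cost?

For uniform degrees the answer is unsatisfying when there are many communities. Spectral methods work down to the Kesten–Stigum bound, exhaustive search can work below it, and the region in between is believed to be computationally hard.

We answer the question for preferential attachment graphs with $q$ symmetric communities. If the degrees are skewed enough, the spectral bound is the true threshold, however large $q$ is. Otherwise the true threshold can be much lower. In both cases a nearly linear time algorithm reaches the threshold, with optimal accuracy, from the bare graph.

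### 1.1. The Role of the Hubs

Both results come from the nodes of high degree.

The spectral bound can fail because several weak messages may together carry more information than their sum. This gain occurs only at nodes whose total incoming information lies in a certain window. Above the window information is wasted, since a hub cannot be more than certain of its label. When $\tau$ is close to 3, the incoming information varies over so many orders of magnitude that the waste outweighs the gain.

The algorithm uses the fact that the early part of the graph is a smaller copy of the whole. We show that the labels of nearby hubs say essentially as much about a node as the labels of all distant nodes. We can therefore label the nodes in decreasing order of degree, each scale supplying the hubs for the next. Only a handful of nodes at the top require exhaustive search.

### 1.2. Related Work

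The phase diagram for uniform degrees was predicted in [8]. Efficient algorithms reach the Kesten–Stigum bound [1, 6, 9]. The bound is sharp for two communities [19], for three and four at large degree [20], and, according to a recent preprint, for three at every degree [21]. For $q\ge5$ it is not sharp on any regular tree [23], and exponential time algorithms beat it in the block model [1, 3]. Gulikers, Lelarge and Massoulié [11] found the threshold for two communities with bounded degree weights.

Preferential attachment with communities was introduced by Jordan [15]. Hajek and Sankagiri [12] derived a message passing algorithm under an independence assumption, using the arrival order, and proposed seeding it by a search over the earliest nodes. The paper [25] labels the hubs from a snapshot by the degrees of their neighbors. That statistic has the same law for all communities in our model. Wang and Xu [24] recover the central nodes in a different growth model.

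Several of our ideas have precedents. The lemma on hubs is a form of the sliding method [4] and resembles threshold saturation for spatially coupled codes [16]. Recursions for $\chi^2$ information with a quadratic error appear in [14, 23]. The upper bound on accuracy follows the plan of [19]. Removing nodes before classifying them is suggested at the end of [7].

### 1.3. The Model

Fix integers $q,m\ge2$ and reals $\alpha>0$ and $\theta\in(-\frac1{q-1},1)$. Let

$$P_\theta(a,b)=\theta\,1_{a=b}+(1-\theta)/q,\qquad P=P_\theta .$$

Nodes $1,\dots,q$ have labels $1,\dots,q$, and each sends $m$ edges to the next in cyclic order. Each later node $y$ receives an independent uniform label $\sigma_y\in[q]$ and sends $m$ edges, one at a time. Each edge goes to an earlier node $u$ with probability proportional to $P(\sigma_y,\sigma_u)\,w_u$, where the *weight* $w_u$ is $\alpha$ plus the current in-degree of $u$.

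We call $u$ the head of the edge and a *parent* of $y$. We call $y$ its tail and a *child* of $u$. Let $G_n$ be the graph on the first $n$ nodes, and put

$$\gamma=\frac m{m+\alpha},\qquad \tau=2+\frac\alpha m .$$

The degrees follow a power law with exponent $\tau$. The case $\alpha=m$ is the Barabási–Albert rule.

**Recovery problem:** We are given the parameters and the *snapshot*, which is $G_n$ with directions erased and node names randomly permuted. The *accuracy* of an estimate is the fraction of nodes it labels correctly, maximized over permutations of $[q]$. Accuracy $1/q$ is trivial.

**The tree:** Our answers are stated in terms of the Pólya point tree [5]. It has a *horizon* $t$, and each node has a birth time $x\le t$ and a type $(i,w)$. The offspring of the node are:

- $i$ parents, of type $(m,\alpha+1)$, born at independent times $xU^{1/(1-\gamma)}$, with $U$ uniform on $(0,1)$;
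- children, of type $(m-1,\alpha)$, born at the points of a Poisson process on $(x,t]$ of intensity $\Gamma\,d(y/x)^\gamma$, where $\Gamma\sim\mathrm{Gamma}(w,1)$.

The root has type $(m,\alpha)$ and a uniform birth time. The weight of a node is $w$ plus the number of children among its offspring. The root gets a uniform label, and labels pass from each node to its offspring through $P$.

Let $\mu^{(r)}$ be the posterior of the root label given the tree and the labels at depth $r$. It is a reverse martingale, with limit $\mu$. Define

$$\mathrm{acc}^*=E\max_a\mu(a).$$

**Notation:** We write $w_u(y)$ for the weight of $u$ in $G_{\lfloor y\rfloor}$, taken to be $0$ if $u>y$. Constants $c,C>0$ may depend on the model parameters. Logarithms are natural, $(w)_k$ is the rising factorial, and "whp" means with probability $1-o(1)$.

### 1.4. Statement of Results

Let

$$p_c=\frac{\max(\alpha-m,\,0)}{2\big(m\alpha+\sqrt{m(m-1)\alpha(\alpha+1)}\big)} .$$

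For $\tau>3$ this is the reciprocal of the spectral radius of the tree's mean offspring operator [13]. The Kesten–Stigum condition is therefore $\theta^2>p_c$.

**Theorem 1** *Let $q,m\ge2$ and $\tau\le3+\dfrac{\log q}{400\,q}$.*

1. *If $\theta^2>p_c$, there is $\varepsilon>0$ such that accuracy $1/q+\varepsilon$ is attained whp from the snapshot in $O(n\log^2n)$ arithmetic operations.*
2. *If $\theta^2\le p_c$, the accuracy of every estimator tends to $1/q$ in probability, even if it is given the arrival order.*

The next theorem has no restriction on the parameters.

**Theorem 2** *For all $q,m,\alpha,\theta$ the following hold.*

1. *For every $\varepsilon>0$, every estimator has accuracy at most $\mathrm{acc}^*+\varepsilon$ whp, even if it is given the arrival order.*
2. *An algorithm that sees only the snapshot and uses $O(n\log^2n)$ arithmetic operations has accuracy tending to $\mathrm{acc}^*$ in probability.*
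3. *If $\mathrm{acc}^*>1/q$, then whp this algorithm labels every node of degree at least $\log^4n+m$ correctly, up to one permutation of $[q]$.*

Thus the computational, information-theoretic and tree reconstruction thresholds coincide, and the arrival order has no asymptotic value.

**Corollary 3** *Let $m\ge24q\log(4q)$ and $\theta=\sqrt{24\log(4q)/(mq)}$. Then $\mathrm{acc}^*>1/q$, and for $\tau>3$,*

$$\frac{\theta^2}{p_c}\le\frac{96\log(4q)}{q}\cdot\frac{\tau-2}{\tau-3}.$$

So the order $\log q/q$ in Theorem 1 is the right one. For fixed $\tau>3$ and large $q$ and $m$, the algorithm works an arbitrarily large factor below the spectral bound.

### 1.5. Paper Outline

Section 2.1 gives the algorithm. Section 2.2 proves Theorem 2, and Section 2.3 proves Theorem 1 and Corollary 3. Section 3 lists open directions. Two estimates on the growth process are proved in the appendix.

## 2. Algorithm and Proof

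We first collect some tools. An *experiment* is a random output whose law depends on a label $a\in[q]$. Following Blackwell, we write $\mathsf E\succeq\mathsf E'$ if some randomized function of the output of $\mathsf E$ has, for every $a$, the law of the output of $\mathsf E'$.

A *branch* is the subtree generated by one node. Since $P$ is positive, the usual recursion for posteriors passes to the limit $r\to\infty$:

$$\mu(a)\ \propto\prod_{\text{offspring }u}(P\mu_u)(a).\tag{1}$$

Let $\mathsf V_t(x)$ be the experiment that outputs $\mu$ for a branch with horizon $t$ whose top node is born at $x$ and has label $a$. We leave its type implicit. The tree is scale invariant, so

$$\mathsf V_{\lambda t}(\lambda x)=\mathsf V_t(x)\qquad(\lambda>0).\tag{2}$$

A *Yule process* $Y$ jumps from $w$ to $w+1$ at rate $w$. The weight of a tree node at time $y$ is a Yule process in the variable $\gamma\log(y/x)$. With $p=(x/t)^\gamma$, the node has $k$ children with probability $\frac{(w)_k}{k!}p^w(1-p)^k$. Hence for $w\in\{\alpha,\alpha+1\}$,

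$$\Pr[\text{weight}<L]\le C(Lp)^w .\tag{3}$$

If $Y(0)=w$, then $e^{-s}Y(s)$ is a uniformly integrable martingale with limit $\mathrm{Gamma}(w,1)$. Doob's inequality for its exponentials, with exponents $1/2$ and $-1$, gives

$$\Pr\big[\tfrac23w-\ell\le e^{-s}Y(s)\le\tfrac32w+\ell\ \text{ for all }s\big]\ge1-2e^{-\ell/2}.\tag{4}$$

Finally we use a result of Hazra, van der Hofstad and Ray [13, Propositions 2.4 and 2.7].

**Theorem 4** *For $p>p_c$, bond percolation with parameter $p$ on the Pólya point tree has an infinite root cluster with positive probability.*

### 2.1. Our Algorithm

A *scale* is a number $t=n2^{-i}$ with $i\ge0$ an integer. For each scale put

$$\rho=(n/t)^\gamma,\quad L=\log^4t,\quad R=\lceil(\log\log t)^2\rceil,\quad M=e^{(\log\log t)^4},$$

$$K_t=\{u:w_u(n)\ge\rho L\},\qquad S_t=\{u:w_u(n)\ge\rho/M\}.$$

These sets can be read from the snapshot, since $w_u(n)=\deg(u)+\alpha-m$. We always compute them in the full graph, even when nodes are later deleted. For large $t$ we have $K_{t/2}\subseteq K_t$, and the threshold defining $K_{t/2}$ lies between $2^{\gamma/2}\rho L$ and $2\rho L$. The set $K_t$ stands in for the hubs of $G_t$, and $S_t$ contains nearly all of $G_t$.

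> **Descend**$(G,t_*,\xi)$, where $\xi$ labels the nodes of $G$ in $K_{t_*}$.
>
> For $t=2t_*,4t_*,\dots,n$:
>
> 1. Run $R$ rounds of belief propagation on the subgraph of $G$ induced by $S_t$. A node of $K_{t/2}$ always sends the point mass at its label. Any other node starts with uniform messages, and updates its message on each edge by applying (1) to the messages arriving on its other edges.
> 2. Give each $v\in K_t\setminus K_{t/2}$ a label $a$ maximizing $\prod_e(P\mu_e)(a)$ over its incoming messages, breaking ties at random. If $t=n$, do this for every $v\notin K_{n/2}$.

Let $t_1$ be the largest scale below $\sqrt{\log\log n}$, and $t_0$ the largest scale below $t_1^{1/3}$.

> **Partition**$(G)$:
>
> 1. For each labeling $\xi$ of $K_{t_1}\setminus K_{t_0}$, run **Descend**$(G-K_{t_0},t_1,\xi)$. Let $f_\xi(u)=\log(P\mu)\in\mathbb R^q$, where $\mu$ is the message that $u$ would send on an additional edge in the last round at scale $n$.
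> 2. For $v\in K_{t_0}$, let its $\xi$-*profile* be the average of $f_\xi(u)$ over the edges joining $v$ to nodes $u\notin K_{t_0}$.
> 3. Join two nodes of $K_{t_0}$ if, for every $\xi$, their profiles agree within $1/\log n$ in every coordinate. Let $\xi_0$ give distinct labels to the resulting components.
> 4. Return **Descend**$(G,t_0,\xi_0)$.

If $|K_{t_1}|>t_1$, or if there are more than $q$ components, we return an arbitrary labeling. A round of belief propagation costs $O(n)$ operations. The total is $O(q^{t_1}n\log n\,(\log\log n)^2)=O(n\log^2n)$.

### 2.2. Analysis

We first show that on the tree, hubs can replace the distant boundary. We then transfer this to each scale of the graph, with an error probability small enough for a union bound over the nodes. Last, we show that Step 3 finds the correct starting labels.

#### 2.2.1. Hubs Replace the Boundary

Fix a threshold $L\ge2$. The *hub view* $\mathsf H_r(x)$ shows a branch with horizon 1, born at $x$, down to depth $r$. It includes the birth times, and the labels of the nodes of weight at least $L$.

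We also need one fixed experiment $\mathsf W$. On input $a$ it outputs nothing with probability $3/4$. Otherwise it draws $b\sim P^2(a,\cdot)$ and runs $\mathsf V_1(U^{1/(1-\gamma)})$, for the parent type, on $b$.

**Lemma 5** *Suppose $\mathrm{acc}^*>1/q$. Then the $q$ output laws of $\mathsf W$ are distinct. For each $\eta\in(0,1]$ there is $C_\eta$ such that, for $r\ge C_\eta\log L$:*

*(a) $\mathsf H_r(x)\succeq\mathsf V_t(x)$ for every type and all $x\le t\le1/(1+\eta)$.*

*(b) If $\eta=1$ and a child is born at $y\le1/2$, then $\mathsf H_{r+1}(y)$, as an experiment on the label of the node that the child hangs from, dominates $\mathsf W$.*

**Proof:** The assumption forces $\theta\ne0$, so $P$ is invertible. Thinning the children of a parent-type branch gives a root-type branch, so the former is informative for a set of birth times of positive measure. Thus the laws of $\mathsf W$ are not all equal, and by symmetry they are distinct.

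Say that $(r,t)$ *holds* if $\mathsf H_r(x)\succeq\mathsf V_t(x)$ for every type and all $x\le t$. We note:

$(*)$ If $(r,t)$ holds, then the depth $r+1$ view of a child born at $y\in[t,4t]$ dominates $\mathsf W$, in the sense of (b).

Indeed, since $m\ge2$, the child has a parent among its offspring. That parent is born before $t$ with probability $(t/y)^{1-\gamma}\ge1/4$, and in that case its birth time has the law of $tU^{1/(1-\gamma)}$. Thin this event to probability $1/4$ and use (2). Taking $t=y$ shows that (a) implies (b).

For (a), we show that $(0,t)$ holds for $t\le cL^{-1/\gamma}$. We then find $h\in(0,1]$, independent of $L$, such that $(r,t)$ implies $(r+2,(1+h)t)$ whenever $(1+h)t\le1/(1+\eta)$. Then $O(\log L)$ steps give (a).

*The base.* Let $\kappa=q\min P>0$. Each edge can be viewed as producing a fresh uniform label with probability $\kappa$. With probability at least $\kappa^m(x/t)^{\gamma w}$, the top node has no children by time $t$ and all its parents have fresh labels. So there is a law $\nu$ such that every output law $\nu_a$ of $\mathsf V_t(x)$ satisfies $\nu_a\ge\kappa^m(x/t)^{\gamma w}\nu$.

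By (3), $\mathsf H_0(x)$ reveals $a$ except with a probability $\epsilon\le C(Lx^\gamma)^w$. This is less than $\kappa^m(x/t)^{\gamma w}$ when $t\le cL^{-1/\gamma}$. If $a$ is hidden, sample from $\nu$. Otherwise sample from $(\nu_a-\epsilon\nu)/(1-\epsilon)$.

*The step.* Let $x\le(1+h)t$ and $x'=x/(1+h)$. By (2), $\mathsf V_{(1+h)t}(x)=\mathsf V_t(x')$. By (1), it suffices to produce the offspring of a node born at $x'$ with horizon $t$, together with their vectors $\mu$, with the correct law given $a$.

If the real node has the same offspring, the hypothesis supplies its $\mu$. For any other offspring it suffices to produce a label of law $P(a,\cdot)$, after which we sample a fresh branch.

Let $u=\max(x,t)$. Call the real children born in $(x,u]$ *shared*, and those born in $(u,(1+\eta)u]$ *spare*. By $(*)$, each spare child gives an independent copy of $\mathsf W$.

Fix $\epsilon_0>0$ with $(1+\epsilon_0)\theta\in(-\frac1{q-1},1)$. The maximum likelihood estimate from $N$ copies of $\mathsf W$, with random tie breaking, has law $P_{\theta_N}(a,\cdot)$, where $\theta_N\to1$. Also $P_sP_{s'}=P_{ss'}$. So we can fix $N$ such that a *batch* of $N$ spare children can produce a label of law $P_{\theta'}(a,\cdot)$, for any $\theta'$ between $\theta$ and $(1+\epsilon_0)\theta$.

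*Children.* Condition on the shared children, and let $w'$ be $w$ plus their number. Then $\Gamma'=\Gamma(u/x)^\gamma$ has law $\mathrm{Gamma}(w',1)$. The number of spare children is Poisson with mean $\Gamma'((1+\eta)^\gamma-1)$.

The intensity for $x'$ exceeds that for $x$. So the children of $x'$ can be taken to be the shared children together with some *missing* ones. The number of these is Poisson with mean $\Gamma'h'$, where $h'=((1+h)t/u)^\gamma-1\le h$. Given their number, their birth times do not depend on $\Gamma'$.

After averaging over $\Gamma'$, both counts are negative binomial. Each has the law of $\sum_{i\ge1}i\,\Pi_i$, with independent $\Pi_i\sim\mathrm{Poisson}(w'\beta^i/i)$. For the spare count, $\beta=\beta_0:=1-(1+\eta)^{-\gamma}$. For the missing count, $\beta\le h$.

Sample this decomposition of the observed spare count, so that the spare children form $\Pi_i$ groups of size $i$. Take $h\le\beta_0^N/(2N)$. Then

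$$\frac{h^i}{i}\le\frac12\cdot\frac{\beta_0^{Ni}}{Ni}\qquad\text{for all }i\ge1 .$$

Thinning the groups of size $Ni$ therefore generates the missing count with exactly the right law, and gives one batch to each missing child.

At least half the intensity of the groups of size $N$ is still unused. From it, split off an independent Poisson number of batches, of mean $\alpha\beta_0^N/(2Nm)$, for each parent position. Each position then has a batch with a fixed probability $p>0$, independently of the other positions and of the shared and missing children.

*Parents.* A real parent is born after $x'$ with a probability $h''\le h$. Given that it is born before $x'$, its birth time has the law required for a parent of $x'$. Treat each position as follows.

- If it has a batch, sample a fresh birth time and use the batch with $\theta'=\theta\,(1+(1-p)h''/p)$. This is allowed when $h\le\epsilon_0p$.
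- If it has no batch and the real parent is born before $x'$, use the real parent.
- Otherwise sample a fresh birth time and a uniform label.

The birth time has the right law in each case. The label has passed through a symmetric channel whose average parameter is $p\theta'+(1-p)(1-h'')\theta=\theta$. Given $a$, the positions are independent of each other and of the children. This completes the step. □

#### 2.2.2. From the Graph to the Tree

We realize the graph by the embedding of [2]. Each node has its own independent Yule process, started from $\alpha$ (or from its initial weight, for the first $q$ nodes). Each label $a$ has a clock $\zeta_a$, which drives the processes of the existing nodes of that label. To place an edge, first choose the label of its head. Then advance that clock until one of its processes jumps, and give the edge to that node. Let $W_a(y)$ be the total weight of label $a$.

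**Lemma 6** *There is $c_0>0$ such that, with probability tending to 1 as $y_0\to\infty$, for all $z\ge y\ge y_0$ and all $a,u$,*

$$\Big|\frac{qW_a(y)}{(m+\alpha)y}-1\Big|\le y^{-c_0},\tag{5}$$

$$|\zeta_a(z)-\zeta_a(y)-\gamma\log(z/y)|\le y^{-c_0},\tag{6}$$

$$\tfrac12w_u(y)-\log^2y\ \le\ (y/z)^\gamma w_u(z)\ \le\ 2w_u(y)+\log^2y.\tag{7}$$

The proof is in the appendix. Let $\mathcal E$ be this event with $y_0=\sqrt{t_0}$. From now on, all failure probabilities refer to failures within $\mathcal E$. By (7), $K_t\subseteq[1,t]$ for every scale $t\ge t_0$.

Fix a scale $t>t_0$, and put

$$A=e^{\sqrt{\log t}},\quad x_0=tL^{-1/\gamma},\quad t^-=\lfloor x_0A^{-R-2}\rfloor,\quad t^+=\min(n,\lfloor tM^{2/\gamma}\rfloor),$$

$$\Delta=M^3,\qquad\Delta'=(t^+/t^-)^\gamma\log^2t .$$

Then $\Delta\le\Delta'$, $\Delta^R=A^{o(1)}$, and $(\Delta't^+/t^-)^R=t^{o(1)}$. Substitution in (7) gives three facts.

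- **(F1)** $S_t\subseteq[1,t^+]$. Nodes outside $K_{t/2}$ have $w_u(t^+)\le\Delta$. Nodes born after $t^-$ have $w_u(t^+)\le\Delta'$.
- **(F2)** Each $v\in K_t\setminus K_{t/2}$ has $w_v(x_0)\le3\log^2t$ and $w_v(t/2)\ge L/5$.
- **(F3)** For $At^-\le y\le t^+$, the nodes born before $y/A$ have total weight at most $CyA^{\gamma-1}\log^2t$ at time $y$.

The *status* of a node is *known* if it is in $K_{t/2}$, *free* if it is in $S_t\setminus K_{t/2}$, and *absent* otherwise. For $u\le t^+$, define an *ideal* status by running its Yule process for time $\gamma\log(n/t^+)$ beyond its state at $t^+$. Given $G_{t^+}$ and its labels, the ideal statuses are independent, with the same laws as in the tree with horizon $n$.

Call $u$ *ambiguous* if $t^+<n$ and this continued process crosses one of the two status thresholds within time $t^{-c_0}$ of $\gamma\log(n/t^+)$. By (6), every other node has its ideal status.

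Let $e$ be an edge at a node $v\notin K_{t/2}$. To *explore* $e$, follow in $G_{t^+}$ all non-backtracking walks from $v$ that begin with $e$, have length at most $R+1$, and have free interior nodes. The *record* of $e$ lists the edges followed, and the birth time, label, status and in-edges of each node reached. It includes the birth times and labels of the tails of those in-edges. When the known nodes carry their true labels, the record determines the message that $v$ receives on $e$.

A step from $y$ to a parent born before $y/A$ is *long*. Let $G^*$ consist of the edges created in $(t^-,t^+]$ whose head had weight at most $\Delta'$ at that moment. Let $\mathcal B(v)$ be the union of the walks in $G^*$ of length at most $R+2$ from $v$. It has $t^{o(1)}$ nodes.

We call $e$ *clean* if its tail is born after $x_0$ and:

1. $e$ is a bridge of $\mathcal B(v)$, with a tree on its far side;
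2. its exploration takes no long step;
3. its exploration reaches no ambiguous node.

Before its first long step, an exploration meets only nodes born after $At^-$, and so stays in $\mathcal B(v)$. The records of the clean edges at $v$ are therefore disjoint trees.

**Lemma 7** *Except with probability $O(1/t)$, every $v\notin K_{t/2}$ has at most $2\log t$ unclean in-edges with tails in $(x_0,t^+]$. For $t=n$ and a uniformly random $v$, whp $v\notin K_{n/2}$ and all edges at $v$ are clean.*

**Proof:** Given the past, an edge of $y$ goes to $u$ with probability at most $Cw_u/y$. We multiply such bounds in order of creation.

Suppose some $\mathcal B(v)$ has cycle rank at least 3. Then $G^*$ contains a connected subgraph with $k=O(R)$ nodes and $k+2$ edges. The expected number of these is at most

$$\sum_k(t^+)^k\,k^{2k+4}\,(C\Delta'/t^-)^{k+2}=t^{-2+o(1)}.$$

When the cycle rank is at most 2, at most four of the in-edges in question violate condition 1.

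Next suppose that $\ell$ edges at $v$ satisfy condition 1 and violate condition 2. Then there are $\ell$ edge-disjoint walks from $v$, each ending at its first long step. Each earlier edge has a head of weight at most $\Delta$, so summing over its far endpoint costs at most $C\Delta\log t$. By (F3), the last edge costs at most $CA^{\gamma-1}\log^2t$. The probability is at most

$$\big[(R+1)(C\Delta\log t)^R\,CA^{\gamma-1}\log^2t\big]^\ell=[o(1)]^\ell .$$

For $\ell=\lceil\log t\rceil$ this is below $t^{-3}$.

Finally, a crossing time is a sum of independent exponentials, the first of rate $w_u(t^+)$, so its density is at most $w_u(t^+)$. Given $G_{t^+}$, the nodes born after $t^-$ are thus ambiguous independently, each with probability $t^{-c_0+o(1)}$. More than $3/c_0$ of them lie in $\mathcal B(v)$ with probability at most $t^{-3+o(1)}$. A union bound over $v\le t^+$ proves the first claim.

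For the second, $|K_{n/2}|=O(n/L)$ and $x_0=o(n)$. The first count, with $k$ edges in place of $k+2$, shows that $\mathcal B(v)$ has a cycle with probability $n^{-1+o(1)}$. The second count with $\ell=1$ excludes long steps. No node is ambiguous. □

The next lemma is proved in the appendix. In it the tree has horizon $n$, is explored among the nodes born by time $t^+$, and has its birth times rounded up to integers.

**Lemma 8** *(a) Fix $v$, and condition on $G_{t^-}$ and its labels, with $w_v(t^-)\le\Delta$. Specify the label of $v$, its list of at most $\Delta$ in-edges in $(t^-,t^+]$, and records for all but $j$ of them. Consider the probability that $\mathcal E$ holds, these data occur, and the recorded edges are clean. It is at most $(1+o(1))q^j$ times the probability of the same data for a tree node with that label, started at time $x=\max(v,t^-)$ with weight $w_v(x)$.*

*(b) For $t=n$, the labels and records around two independent uniform nodes are within total variation distance $o(1)$ of those around the roots of two independent trees.*

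#### 2.2.3. One Scale

For labels $a\ne b$, the *score* of an edge at $v$ is $\log[(P\mu_e)(a)/(P\mu_e)(b)]$, computed with the true labels on $K_{t/2}$. An edge to an absent node has score zero. All scores are bounded by a constant.

**Lemma 9** *Suppose $\mathrm{acc}^*>1/q$. There is $c_1>0$ such that, except with probability $O(1/t)$, the following holds for all $v\in K_t\setminus K_{t/2}$, with $a=\sigma_v$ and any $b\ne a$. All but $O(\log^2t)$ edges of $G_{t^+}$ at $v$ are clean in-edges, and their total score is at least $c_1L$.*

**Proof:** The first claim follows from (F2) and Lemma 7. These also show that at least $L/6$ clean in-edges have tails born by $t/2$.

Put $Z_e=e^{-\text{score}/2}$. In the tree, the shape and statuses are independent of the labels, so $P\mu_e$ is proportional to the exact likelihood of the known labels that the exploration reaches. Given $\sigma_v=a$ and the birth times of the children, the $Z_e$ are independent. Each $EZ_e$ is a Bhattacharyya coefficient, and so is at most 1.

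Consider a child born by $t/2$. Take its hub view with horizon $t$, threshold $8L$ and depth $R$, and stop it at the hubs. By the Markov property, stopping loses nothing. The stopped view has at most $(8L+m)^{R+1}=M^{o(1)}$ nodes.

By (3), each of these nodes is absent with probability at most $CM^{-\alpha}$. By (4), each of its hubs fails to be known with probability at most $2e^{-L}$. So with probability $1-o(1)$, every hub of this view lies at or below a known node that the exploration reaches. Given such a tree, the exploration dominates the hub view. Lemma 5(b) and data processing now give $EZ_e\le1-c$.

Set $c_1=c/6$. By Markov's inequality, the total score in the tree is below $c_1L$ with probability at most

$$e^{cL/12}(1-c)^{L/6}\le e^{-cL/12}.$$

Apply Lemma 8(a), summing over the list of in-edges, the set of $O(\log^2t)$ edges left out, and the records. The failure probability for given $v,a,b$ is at most

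$$(q\Delta)^{O(\log^2t)}e^{-cL/12}\le t^{-3}.$$

A union bound over $v\le t$ and $a,b$ finishes the proof. □

The failure probabilities sum over all scales to $O(1/t_0)$, and $c_1L\gg\log^2t$. So whp **Descend**$(G,t_0,\sigma)$ labels all of $K_n$ correctly.

The same holds for **Descend**$(G-K_{t_0},t_1,\sigma)$. Indeed, for $t>t_1$ the deleted nodes are born before $t^-$, and so appear in no clean record.

#### 2.2.4. The First Labels

**Lemma 10** *Suppose $\mathrm{acc}^*>1/q$. Whp, Step 3 of **Partition** joins two nodes of $K_{t_0}$ exactly when their labels are equal.*

**Proof:** Let $v,v'$ have the same label. Their *pool* is the set of edges into $\{v,v'\}$ created after time $\max(v,v',t_0)$. Condition on all labels, all other edges, the pool, and the number of pool edges that each of the two receives.

Every split of the pool with these counts is equally likely. The normalizing sums do not depend on the split, and the weights contribute the same rising factorials. The conditioning fixes all degrees and the graph $G-\{v,v'\}$.

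Now take any bounded function of the tails that is computed from these fixed data. By Hoeffding's inequality for sampling without replacement, its mean over a share of size $k$ is within $\epsilon$ of its mean over the pool, except with probability $2e^{-c\epsilon^2k}$.

*Equal labels.* Let $v,v'\in K_{t_0}$. Every $f_\xi$ is such a function, whether or not $\xi$ is correct. Each node has at least $n^{\gamma/2}$ pool edges and $O(t_0)$ other edges. Take $\epsilon=1/(3\log n)$ and a union bound over pairs, coordinates and $\xi$. Whp every such pair is joined.

*Different labels.* Let $f$ be the function obtained from the true $\xi$. It suffices to show that whp each $v\in K_{t_0}$ of label $a$ has a profile whose $a$-coordinate exceeds each other coordinate $b$ by $c_1/5$. We compare $v$ with a hub of moderate size, at scale $t=n$.

The nodes born in $[x_0,2x_0]$ have independent labels and Yule processes. Each has a constant probability of having label $a$ and a process that stays in $[L,2^{\gamma/2}L)$ throughout the time window allowed by (6). So whp one of them, $v'$, has label $a$ and lies in $K_n\setminus K_{n/2}$.

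Let $g(u)$ be $f(u)_a-f(u)_b$, recomputed in $G-K_{t_0}-v'$ with the true labels on $K_{n/2}$. For a clean edge from $u$ into $v'$, the value $g(u)$ is its score. By Lemma 9, the mean of $g$ over the in-edges of $v'$ is at least $c_1/3$.

There are at least $L/2$ of these edges, so the sampling bound permits a union bound over all pairs $v,v'$. Hence the mean of $g$ over the pool is at least $c_1/4$.

By (7), $w_v(2x_0)=o(w_v(n))$. So the pool and the set of edges at $v$ differ in a vanishing fraction of their members. Restoring $v'$ changes $g$ at no more than $(2L+m)^{R+1}=n^{o(1)}$ nodes. The mean of $f_a-f_b$ around $v$ is therefore at least $c_1/5$. □

#### 2.2.5. Proof of Theorem 2

**Proof:** We begin with the upper bound. Fix $r$, choose $v$ uniformly, and let $U$ be the set of nodes at distance less than $r$ from $v$. We use scale $t=n$. In the tree, whp no node within depth $r$ has weight as large as $L$. So by Lemmas 7 and 8(b), whp the $r$-ball of $v$ is a tree, its nodes are born after $t^-$, and their total weight is $n^{o(1)}$.

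Given the ordered graph, the posterior of the labels is proportional to

$$\prod_e P(\sigma_{\mathrm{tail}(e)},\sigma_{\mathrm{head}(e)})/N_e,$$

where $N_e$ is the normalizing sum used when $e$ was placed. Change the labels on $U$ from $\sigma$ to any $\sigma'$. By (5), the edges with tails in $U$ change $\sum_e\log N_e$ by $o(1)$. The other edges change it by

$$q\gamma\sum_{u\in U}\sum_{y\le n}\big(P(\sigma_y,\sigma'_u)-P(\sigma_y,\sigma_u)\big)\frac{w_u(y)}y+o(1).\tag{8}$$

By Hoeffding's inequality, whp $|\sum_{y\in J}(1_{\sigma_y=a}-1/q)/y|\le n^{-1/3}$ for all $a$ and all intervals $J\subseteq(t^-,n]$. Each $w_u$ is constant on $n^{o(1)}$ intervals, and the columns of $P$ have equal sums. So (8) is $o(1)$, uniformly in $\sigma'$.

Thus, given the graph and the labels outside $U$, the law of $\sigma_v$ is whp within $o(1)$ of the tree posterior $\mu_v^{(r)}$ computed in its ball.

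For an estimator $\hat\sigma$, put $X_v=1_{\hat\sigma_v=\sigma_v}-\mu_v^{(r)}(\hat\sigma_v)$. Two random nodes whp have disjoint balls, so $EX_vX_{v'}\to0$. The fraction of correct labels is therefore at most

$$\frac1n\sum_v\max_a\mu_v^{(r)}(a)+o(1)$$

in probability. By Lemma 8(b) this tends to $E\max_a\mu^{(r)}(a)$. Apply the bound to each of the $q!$ relabelings of $\hat\sigma$ and let $r\to\infty$. This proves part 1.

If $\mathrm{acc}^*=1/q$, part 2 follows at once. Otherwise Lemmas 9 and 10, with the symmetry of the algorithm in the labels, give part 3. They also show that whp the last scale uses the true labels on $K_{n/2}$, up to a permutation.

At that scale no node is absent. By Lemma 8(b), the expected accuracy is at least that of the Bayes rule for a hub view of depth $R+1$ and threshold at most $2L$, less $o(1)$. Since $R\gg\log L$, Lemma 5(a) applies with $t=1/(1+\eta)$ for every fixed $\eta$. By (2), the roots born before $t$ contribute at least $t\cdot\mathrm{acc}^*$.

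Let $\eta\to0$. The expected accuracy is at least $\mathrm{acc}^*-o(1)$. With part 1, this gives convergence in probability. □

### 2.3. The Threshold

By Theorem 2, it remains to decide when $\mathrm{acc}^*>1/q$.

Call an experiment *symmetric* if, under a uniform input, the law of its posterior is invariant under permutations of $[q]$. Let $X$ be $q$ times that posterior, so that $X_a$ is the likelihood ratio of input $a$ against a uniform input. Write $\langle\cdot\rangle$ for the average over coordinates.

The *information* of the experiment is $I=E\langle(X-1)^2\rangle\le q$. Passing the input through $P$ first multiplies $I$ by exactly $\theta^2$.

#### 2.3.1. Combining Messages

**Lemma 11** *Run symmetric experiments with informations $I_1,\dots,I_k$ independently on one label. The combined information satisfies*

$$I\le\sum_iI_i+B\sum_{i<j}I_iI_j,\qquad B=\frac{240\,q}{\log^2q}.$$

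**Proof:** We take expectations with the vectors $X^{(i)}$ independent, each having its law under a uniform input. By symmetry, for $a\ne b$,

$$EX^{(i)}_a=1,\qquad E(X_a^{(i)})^2=1+I_i,\qquad EX^{(i)}_aX^{(i)}_b=1-\tfrac{I_i}{q-1}.$$

Let $\ell=\prod_iX^{(i)}$, coordinatewise. Then $I=E[\langle(\ell-\langle\ell\rangle)^2\rangle/\langle\ell\rangle]$, with $0/0=0$.

*A crude bound.* Put $D=\prod_i(1+I_i)-1$. Then $E\langle(\ell-1)^2\rangle=D$ and $\mathrm{Var}\langle\ell\rangle\le D/q$. The event $\langle\ell\rangle\ge1/2$ contributes at most $2D$ to $I$. Its complement has probability at most $4D/q$, and there the integrand is at most $q\langle\ell\rangle\le q/2$. So

$$I\le4\Big(\prod_i(1+I_i)-1\Big).\tag{9}$$

*Two experiments.* We claim that

$$I\le I_1+I_2+12q^{1/3}I_1I_2.\tag{10}$$

Write $X,X'$ for the two vectors. The multiset of coordinates of each is independent of the input, and (10) is affine in each $I_i$. We may therefore condition on both multisets. Say $I_1\ge I_2$. If $I_2\ge q^{-1/3}$, then (9) implies (10).

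Otherwise $X'_a\le1+\sqrt{qI_2}\le2q^{1/3}$ for all $a$. Put $u=\langle(X-1)(X'-1)\rangle$, so that $\langle\ell\rangle=1+u$. Then

$$1+I=E\frac{\langle\ell^2\rangle}{1+u}=E\langle\ell^2\rangle-E\big[\langle\ell^2\rangle u\big]+E\Big[\frac{\langle\ell^2\rangle}{\langle\ell\rangle}u^2\Big].$$

The first expectation is $(1+I_1)(1+I_2)$.

For the second, the matrix $E[X_a^2(X_b-1)]$ has a nonnegative diagonal, equal off-diagonal entries, and zero row sums. The same is true for $X'$. Corresponding entries have the same sign, so $E[\langle\ell^2\rangle u]\ge0$.

For the third, $\langle\ell^2\rangle/\langle\ell\rangle\le\max_a\ell_a\le2q^{4/3}$ and $Eu^2=I_1I_2/(q-1)$. It is thus at most $4q^{1/3}I_1I_2$. This proves (10).

*Many experiments.* Order them so that $I_1\le\dots\le I_k$. Put $\Sigma_j=I_1+\dots+I_j$ and $Q=\sum_{i<j}I_iI_j$. Then $\Sigma_{k-1}^2\le2Q$.

If $\Sigma_{k-1}\ge\frac13\log q$, then $BQ\ge q\ge I$. Otherwise, by (9), the first $j<k$ experiments have combined information at most $4(e^{\Sigma_j}-1)\le4q^{1/3}\Sigma_j$. Adding them one at a time with (10) gives $I\le\Sigma_k+48q^{2/3}Q$. Since $\log^2q\le5q^{1/3}$, we have $48q^{2/3}\le B$. □

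#### 2.3.2. Waste Outweighs Gain

**Lemma 12** *If $3<\tau\le3+\log q/(400q)$ and $\theta^2\le p_c$, then $\mathrm{acc}^*=1/q$.*

**Proof:** Let $z_j(x)$ be the information of $\mathsf V_1(x)$, where $j=1$ denotes the parent type and $j=0$ the child type. Put $a_j=(m-1+j)(1-\gamma)$ and $b_j=(\alpha+j)\gamma$. The expected sum of the informations arriving from the offspring is

$$s_j(x)=\theta^2\Big[a_j\int_0^xy^{-\gamma}x^{\gamma-1}z_1(y)\,dy+b_j\int_x^1y^{\gamma-1}x^{-\gamma}z_0(y)\,dy\Big].\tag{11}$$

The parents are independent of each other and of the children, and $E\Gamma^2\le2(E\Gamma)^2$ because $\alpha>m$. So the expected sum over pairs of offspring is at most $s_j(x)^2$. By (1) and Lemma 11,

$$z_j\le F(s_j),\qquad F(s)=\min(s+Bs^2,\,q).\tag{12}$$

Let $\epsilon=\frac12-\gamma$ and $H=\sqrt{qB}$. Then $0<\epsilon\le(\tau-3)/4$ and $1\le H\le16q/\log q$, so $\epsilon H\le1/100$.

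Note that $a_1=b_0$. Put

$$\lambda=a_1+\sqrt{a_0b_1},\qquad\pi_1=\sqrt{b_1},\qquad\pi_0=\sqrt{a_0}\le\pi_1 .$$

Then $a_j\pi_1+b_j\pi_0=\lambda\pi_j$ for both $j$, and $p_c=\epsilon/\lambda$.

The functions $s_j$ are continuous on $(0,1]$ and are $O(x^{-\gamma})$. Suppose they are not identically zero. Since $\gamma<1/2$, the ratio $s_j(x)/(\pi_jx^{-1/2})$ attains a maximum $K>0$, at some pair $(x,j)$.

Write $F(s)=s(1+g(s))$, where $g(s)=\min(Bs,\,q/s-1)$. Insert $z_i(y)\le F(K\pi_iy^{-1/2})$ into (11) at this pair, and extend the second integral to infinity. Substitute $y=xe^{-2\xi}$ in the first integral and $y=xe^{2\xi}$ in the second. Since $\theta^2\lambda/\epsilon\le1$, we obtain

$$0\le p\,Eg(r_1e^{\xi})+(1-p)\,Eg(r_0e^{-\xi}).\tag{13}$$

Here $\xi$ is exponential with rate $2\epsilon$, $r_i=K\pi_ix^{-1/2}$, and $p=a_j\pi_1/(\lambda\pi_j)$. As $\sqrt{a_0b_1}/a_1\in[2^{-1/2},1]$, we have $p\ge2/5$.

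With $s_*=\sqrt{q/B}$,

$$g(s)\le He^{-|\log(s/s_*)|}-\tfrac12\,1_{s\ge2q}.$$

Let $\Pi=\Pr[r_1e^\xi\ge2q]=\min(1,(r_1/2q)^{2\epsilon})$. The negative term lowers the right side of (13) by at least $\Pi/5$.

For the positive term, the logarithm of the argument of $g$ has density at $v$ at most

$$2\epsilon\,e^{-2\epsilon|v-\log r_i|}\le2\epsilon\,e^{-2\epsilon|\log(r_i/s_*)|}\,e^{2\epsilon|v-\log s_*|}.$$

Integrate, using $r_0\le r_1$ and $2q/s_*=2H$. The positive term contributes at most

$$8\epsilon H\min\big(1,(r_1/s_*)^{2\epsilon}\big)\le8\epsilon H\,(2H)^{2\epsilon}\,\Pi\le\Pi/10 .$$

So the right side of (13) is negative, a contradiction. Hence $s_j\equiv0$, and $z_j\equiv0$ by (12). By (1), the posterior at the root is uniform. □

#### 2.3.3. Proofs of Theorem 1 and Corollary 3

**Proof of Theorem 1:** Suppose $\theta^2\le p_c$. If $\tau\le3$, then $\theta=0$. Otherwise Lemma 12 applies. In both cases $\mathrm{acc}^*=1/q$.

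Suppose $\theta^2>p_c$. We use the weighted majority argument of [10]. By Theorem 4, with positive probability the percolation threshold of the realized tree is below $\theta^2$. By Lyons' theorem [17], that threshold is the reciprocal of the branching number. So such a tree has a unit flow $\nu$ from the root with $\nu(v)=O(p^{|v|})$ for some $p<\theta^2$.

Let $\phi$ have mean 0 and variance 1 on $[q]$. The statistic $\sum_{|v|=r}\nu(v)\theta^{-r}\phi(\sigma_v)$ has covariance 1 with $\phi(\sigma_{\rm root})$. Its second moment is

$$\sum_{|v|=|v'|=r}\nu(v)\nu(v')\,\theta^{-2|v\wedge v'|}=O\Big(\sum_k(p/\theta^2)^k\Big),$$

which is bounded in $r$. So $\mu$ is not almost surely uniform, and $\mathrm{acc}^*>1/q$. Theorem 2 now gives both parts. □

**Proof of Corollary 3:** The ancestors of the root form an $m$-ary tree, and $\theta\le1/q$. We estimate the labels on this tree by recursive plurality, breaking ties at random.

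Suppose each parent's estimate is correct with probability at least $3/4$. We can degrade it so that, given the child's label $a$, the $m$ votes are independent with law $P_{\theta/2}(a,\cdot)$. Let $p_1>p_0$ be the two values of this law. Then $(\sqrt{p_1}-\sqrt{p_0})^2\ge q\theta^2/24$. By the Chernoff bound, plurality errs with probability at most $qe^{-mq\theta^2/24}=1/4$. Induction on the depth gives $\mathrm{acc}^*\ge3/4$.

Finally, for $\tau>3$,

$$p_c\ge\frac{\alpha-m}{4m\alpha}=\frac{\tau-3}{4m(\tau-2)}.\qquad\square$$

## 3. Extensions

Our results are asymptotic, assume known parameters, and treat symmetric communities. When the communities grow at different rates, a node's degree and birth time together carry information about its label. The arrival order should then have value, and we do not know whether the best accuracy from a snapshot can be attained efficiently.

Theorem 1 and Corollary 3 locate the point at which the spectral bound stops being sharp only up to a constant factor in $\tau-3$, and the corollary needs large $m$. Finding this boundary for fixed $m$ is open.

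Finally, it is common to delete the nodes of highest degree before clustering, whereas our algorithm starts from them. We conjecture that below the spectral bound, deleting the first $n^{\varepsilon}$ nodes makes recovery computationally hard, although it leaves almost every neighborhood unchanged.

## Appendix: Proofs of Lemmas 6 and 8

**Proof of Lemma 6:** We show that each statement holds almost surely for all large $y$. Let $W=(m+\alpha)y$ be the total weight, and $W_{\min}=\min_aW_a$. By the law of large numbers for the labels, $W_{\min}\ge cy$ eventually.

Put $V_y=-\frac1q\sum_b\log(qW_b/W)\ge0$. The next node increases $W_b$, in expectation, by

$$\frac\alpha q+\frac mq\sum_a\frac{P(a,b)W_b}{\sum_{b'}P(a,b')W_{b'}}+O(1/y).$$

The inequality of arithmetic and geometric means gives

$$q^{-2}\sum_b\frac1{W_b}\ge\frac{e^{V_y}}W\ge\frac{1+V_y}W,\qquad q^{-2}\sum_a\frac1{\sum_{b}P(a,b)W_{b}}\ge\frac1W .$$

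Expanding the logarithms, we get

$$E[V_{y+1}\mid\text{past}]\le\Big(1-\frac{1-\gamma}y\Big)V_y+\frac C{W_{\min}^2}.$$

For $0<c<1-\gamma$, the process $y^cV_y$ is thus a nonnegative supermartingale up to almost surely summable errors. It converges almost surely [22]. Pinsker's inequality gives (5).

When an edge is sent to label $b$, the clock $\zeta_b$ advances by an exponential variable of rate $W_b$. By (5), its increment at step $y$ has conditional mean $(\gamma/y)(1+O(y^{-c}))$ and conditional variance $O(y^{-2})$. The martingale formed by the centered increments times $y^{1/3}$ therefore converges. Summation by parts bounds the tails of the unweighted martingale by $O(y^{-1/3})$. This gives (6), after decreasing $c_0$.

For (7), apply (4) with $\ell=\frac14\log^2y$ to the process of each $u\le y$, continued from time $y$. The failure probabilities are summable over $u$ and $y$, and (6) converts clock time into $\gamma\log(z/y)$. For $u>y$, the same bound at time $u$ gives

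$$(y/z)^\gamma w_u(z)\le(y/u)^\gamma\big(2\alpha+\tfrac12\log^2u\big)\le\log^2y.\qquad\square$$

**Proof of Lemma 8:** On $\mathcal E$, the records of clean edges form a tree with $t^{o(1)}$ nodes and total weight $t^{o(1)}$. Call a node *full* if it is $v$ or is reached by an exploration. All its in-edges in $(t^-,t^+]$ are specified, and the head of every specified edge is full. For now, also fix which of the $m$ positions at its tail each edge occupies.

We multiply the conditional probabilities of the steps $y\in(t^-,t^+]$, discarding histories on which (5) fails. By (5), an edge from a node $y$ of label $a$ goes to $u$ with probability

$$(1+O(t^{-c}))\ qP(a,\sigma_u)\,\frac{w_u}{(m+\alpha)y}.$$

Each specified edge contributes such a factor, and each specified label after time $t^-$ contributes $1/q$. The factors $qP$ and $1/q$ combine to give the probability of the labels in the tree. For the $j$ edges without records we use $qP\le q$.

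Now take a node $y$ about which nothing is specified. The average of $qP(a,b)$ over $a$ is 1. So $y$ avoids all full nodes with probability

$$\exp\Big(-(1+O(t^{-c}))\,\frac\gamma y\sum_{u\text{ full}}w_u(y)\Big).$$

All the errors, together with the $t^{o(1)}$ omitted values of $y$, amount to a factor $1+o(1)$.

Consider a full node that starts at time $x$ with weight $w$ and receives edges from $y_1,\dots,y_k$. Integrating $w_u(y)/y$, we find that it contributes

$$(w)_k\Big(\frac x{t^+}\Big)^{\gamma w}\prod_{l=1}^k\frac{(y_l/t^+)^\gamma}{(m+\alpha)y_l}.\tag{14}$$

Summing over the positions replaces $1/(m+\alpha)$ by $\gamma$. The result is the density of the children's birth times in the tree.

If the node was reached as a parent of $y_1$, then the position of that edge is fixed, and $w=\alpha$. In this case (14) factors as $(1-\gamma)x^{-\gamma}y_1^{\gamma-1}$ times the same expression for $y_2,\dots,y_k$ with $w=\alpha+1$. These are the densities of a parent's birth time and of its other children.

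Rounding the birth times changes the product by a factor $1+o(1)$, since they are all at least $t^-$. In a clean record the statuses are the ideal ones, which have their tree law given $G_{t^+}$. This proves (a).

For (b), the same computation applies to two disjoint trees. Each root contributes $1/n$ for its birth time and $1/q$ for its label. By Lemma 7, whp all edges at both nodes are clean. The two balls in $G^*$ are whp disjoint, since $G^*$ has maximum degree $O(\Delta')$.

So outside an event of probability $o(1)$, each outcome has at most $1+o(1)$ times its probability under two independent trees. This implies convergence in total variation. □
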